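\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ps}{\smallbreak}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{fact}[theo]{Fact}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title[Diagonals of subdifferentials]
{Monotone operators as diagonals of subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H05, 46B10, 49J52, 58K05}
\keywords{Maximal monotone operator, representative function, subdifferential,
autoconjugate function, reflexivity, critical set}

\begin{abstract}
Fitzpatrick attached to each proper lower semicontinuous convex function $h$ on
$X\times X^*$ a monotone operator $T_h$, the diagonal of $\partial h$.
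We prove that, in every Banach space, $T_h$ is maximal monotone if and only if
$h$ is, up to an additive constant, a representative function of a maximal
monotone operator. In reflexive spaces this gives a numerical test for
maximality. The test fails in every nonreflexive space, where we construct an
autoconjugate function with empty diagonal. We also prove that a nonempty operator
is representable if and only if it becomes a diagonal when one zero coordinate is
added. Without that coordinate there is a topological obstruction as soon as
$\dim X\ge2$. We identify it for strongly monotone Lipschitz operators in Hilbert
spaces and for semialgebraic operators with bounded graph in $\R^n$, and we show
that being a diagonal is algorithmically undecidable for $n\ge 11$.
\end{abstract}

\maketitle

\section{Introduction}
Throughout, $X$ is a real Banach space with dual $X^*$, and $Z:=X\times X^*$
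carries the norm topology. Operators from $X$ to $X^*$ are identified with their
graphs in $Z$. For $z=(x,x^*)$ and $w=(y,y^*)$ we put
$$
z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad
q(z):=\tfrac12\,z\cdot z=\langle x,x^*\rangle .
$$
We write $\Gamma(Z)$ for the set of proper lower semicontinuous (lsc) convex
functions on $Z$. For $h\in\Gamma(Z)$ we set
$$
h^\dagger(z):=h^*(x^*,x)=\sup_{w\in Z}\,(z\cdot w-h(w)),\qquad \hat h:=h-q,
$$
and we call $h$ \textit{autoconjugate} if $h^\dagger=h$. As in \cite{GL19}, let
$$
\F:=\{f\in\Gamma(Z): f\ge q\},\qquad \F^*:=\{f\in\F: f^\dagger\ge q\},
$$
and let $L(f):=\{z: f(z)=q(z)\}$ for $f\in\F$. An operator $T\subset Z$ is
\ps
$\bullet$ \textit{monotone} if $q(a-b)\ge0$ for all $a,b\in T$, and
\textit{maximal monotone} if moreover it has no proper monotone extension,
\ps
$\bullet$ \textit{representable} \cite{MLS05} if $T=L(f)$ for some $f\in\F$,
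which is then a \textit{representative function} of $T$,
\ps
$\bullet$ a \textit{diagonal} if, for some $h\in\Gamma(Z)$, it is equal to
$$
T_h:=\{(x,x^*)\in Z:(x^*,x)\in\partial h(x,x^*)\}.
$$

Thus $z\in T_h$ when the derivative of $q$ at $z$ is a subgradient of $h$ at $z$.
Equivalently, $h(z)$ is finite and
\begin{equation}\label{diag}
\hat h(w)\ge \hat h(z)-q(w-z)\quad\mbox{for all } w\in Z.
\end{equation}
In particular,
\begin{equation}\label{lip}
|\hat h(a)-\hat h(b)|\le q(a-b)\quad\mbox{for all } a,b\in T_h,
\end{equation}
so $T_h$ is monotone. A nonempty diagonal is even representable, because
$T_h=L\bigl(\frac12(h+h^\dagger)\bigr)$; see \cite[Proposition 5]{GMS12} or
\cite[Section 3]{GL19}.

Diagonals come from Fitzpatrick's paper \cite{Fit88}, as does the function
$$
\varphi_T(z):=\sup_{a\in T}\,(z\cdot a-q(a))=q(z)-\inf_{a\in T}q(z-a),
$$
which agrees with $q$ on $T$ whenever $T$ is monotone.

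\begin{fact}\cite{Fit88}\label{Fit}
{\rm (1)} If $f\in\F$, then $L(f)\subset T_f$.
\ps
{\rm (2)} If $T$ is maximal monotone, then $\varphi_T\in\F$ and
$T=L(\varphi_T)=T_{\varphi_T}$.
\end{fact}

\begin{fact}\cite[Theorem 3.1]{BS03}\label{BS}
If $X$ is reflexive and $f\in\F^*$, then $L(f)$ is maximal monotone.
\end{fact}

For nonempty operators we therefore have
$$
\mbox{maximal monotone}\ \Longrightarrow\ \mbox{diagonal}\
\Longrightarrow\ \mbox{representable}.
$$
Two questions arise. For which $h$ is $T_h$ maximal monotone? Which
representable operators are diagonals?

The first one goes back to the problems in \cite[Section 5]{Fit88}, several of
which were taken up by Penot and Z\u alinescu \cite{PZ05}. Facts \ref{Fit} and
\ref{BS} give a sufficient condition in reflexive spaces, which holds for every
autoconjugate function. Marques Alves and Svaiter \cite{MAS08} extended that
condition to all Banach spaces by requiring the conjugate inequality on
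$X^*\times X^{**}$. Garc\'{\i}a and Lassonde \cite[Section 3]{GL19} studied
Mosco limits of functions whose diagonals are maximal monotone. As for the second
question, Garc\'{\i}a Ramos, Mart\'{\i}nez-Legaz and Simons \cite{GMS12} gave
sufficient conditions, involving convexity of the graph, the domain or the range,
for the stronger property $T=T_{\varphi_T}$. We do not attempt to characterize
that stronger property.

Outside reflexive spaces, our only tool is the following result of James.

\begin{fact}\cite{Jam64}\label{James}
If $X$ is not reflexive, there are bounded sequences $(x_n)\subset X$ and
$(x_n^*)\subset X^*$ such that $\langle x_n,x_m^*\rangle=1$ for $m\le n$ and
$\langle x_n,x_m^*\rangle=0$ for $m>n$.
\end{fact}

We establish the following results.
\ps
(1) In every Banach space, $T_h$ is maximal monotone if and only if, for some
constant $c$, the function $h-c$ represents a maximal monotone operator
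(Theorem \ref{rigid}). In reflexive spaces this amounts to
$\inf(h-q)+\inf(h^\dagger-q)\ge0$.
\ps
(2) Every nonreflexive Banach space carries an autoconjugate function with empty
diagonal (Theorem \ref{empty}). Hence Fact \ref{BS} characterizes reflexivity, even
when restricted to autoconjugate functions. This also gives a negative answer, in
every nonreflexive space, to the question of Mart\'{\i}nez-Legaz and Svaiter
\cite{MLS08} whether minimal convex majorants of $q$ are Fitzpatrick functions.
\ps
(3) In every Banach space, a nonempty $T$ is representable if and only if
$T\times\{(0,0)\}$ is a diagonal over $X\times\R$ (Theorem \ref{stable}). The extra
coordinate can be dropped for all such $T$ exactly when $\dim X\le1$.
\ps
(4) In a Hilbert space, $\frac12\operatorname{ran}(I+T)$ is the critical set of a
function with Lipschitz gradient whenever $T$ is a diagonal. Together with
representability, this condition is sufficient for strongly monotone Lipschitz
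operators, and for operators with bounded graph in $\R^n$ if $n\le2$ or if the graph
is semialgebraic (Theorem \ref{critical}). For $n\ge11$, no algorithm recognizes
the diagonals among semialgebraic operators (Corollary \ref{undec}).

\section{Maximality of diagonals}

We begin with a connectedness property shared by all maximal monotone operators.

\begin{lem}\label{midpoint}
Let $T\subset Z$ be maximal monotone, let $\beta\ge0$, and let $k:T\to\R$ satisfy
$|k(a)-k(b)|\le\beta\, q(a-b)$ for all $a,b\in T$. Then $k$ is constant.
\end{lem}

\begin{proof}
Let $a,b\in T$ and $m:=(a+b)/2$. There is $e\in T$ with $q(m-e)\le0$: take $e=m$ if
$m\in T$, and use maximality otherwise. By the parallelogram law,
$$
q(a-e)+q(b-e)=2q(m-e)+\tfrac12q(a-b)\le\tfrac12q(a-b).
$$
Hence $|k(a)-k(b)|\le|k(a)-k(e)|+|k(e)-k(b)|\le(\beta/2)\,q(a-b)$. So the hypothesis
holds with $\beta/2$ in place of $\beta$. Iterating, we get $k(a)=k(b)$.
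\end{proof}

\begin{theo}\label{rigid}
Let $X$ be a Banach space and let $h\in\Gamma(Z)$. Then $T_h$ is maximal monotone
if and only if there is $c\in\R$ such that $h-c\in\F$ and $L(h-c)$ is maximal
monotone. In that case,
$$
T_h=L(h-c),\qquad \min\,(h-q)=c,\qquad \min\,(h^\dagger-q)=-c .
$$
\end{theo}

\begin{proof}
If such a $c$ exists, then $L(h-c)\subset T_{h-c}=T_h$ by Fact \ref{Fit}\,(1).
Since $T_h$ is monotone, the two operators coincide.

Conversely, assume that $T:=T_h$ is maximal monotone. By \eqref{lip} and Lemma
\ref{midpoint}, $\hat h$ is equal to a constant $c$ on $T$. Taking the supremum over
$z\in T$ in \eqref{diag} gives $h-c\ge\varphi_T$. By Fact \ref{Fit}\,(2), it follows
that $h-c\in\F$ and
$$
T\subset L(h-c)\subset L(\varphi_T)=T.
$$
In particular $\min(h-q)=c$. Since $h=q+c$ on $T$, we also have
$h^\dagger\ge\varphi_T-c\ge q-c$, while $h^\dagger(a)=2q(a)-h(a)=q(a)-c$ for $a\in T$.
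\end{proof}

\noindent\textit{Example.}
Let $g_1,g_2$ be proper lsc convex functions on $X$ with
$\partial g_1=\partial g_2$, and let $h(x,x^*):=g_1(x)+g_2^*(x^*)$. Then
$T_h=\partial g_1\cap\partial g_2$ is maximal monotone \cite{Roc70}. The inequalities
$h-c\ge q$ and $h^\dagger+c\ge q$ say that $g_1-c\ge g_2$ and $g_2+c\ge g_1$.
So Theorem \ref{rigid} extends Rockafellar's theorem that a convex function is
determined up to a constant by its subdifferential.

\begin{cor}\label{test}
Let $X$ be a reflexive Banach space and let $h\in\Gamma(Z)$. Then $T_h$ is maximal
monotone if and only if
\begin{equation}\label{gap}
\inf_Z\,(h-q)+\inf_Z\,(h^\dagger-q)\ge0,
\end{equation}
in which case equality holds.
\end{cor}

\begin{proof}
Necessity and equality follow from Theorem \ref{rigid}. Since $h$ and $h^\dagger$
are proper, \eqref{gap} implies that $c:=\inf(h-q)$ is finite and that
$h-c\in\F^*$. Fact \ref{BS} and Theorem \ref{rigid} then show that $T_h$ is maximal
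monotone.
\end{proof}

Theorem \ref{rigid} also reduces the limit theorem for diagonals
\cite[Theorem 3.1]{GL19} to the one for representative functions, with no need for
the convergence of the averages $\frac12(h_n+h_n^\dagger)$.

\begin{cor}
Let $X$ be a reflexive Banach space and let $(h_n)\subset\Gamma(Z)$ Mosco-converge to
$h\in\Gamma(Z)$, with each $T_{h_n}$ maximal monotone. Then $T_h$ is maximal monotone,
$\min(h_n-q)\to\min(h-q)$, and $T_h=\liminf T_{h_n}$.
\end{cor}

\begin{proof}
Let $c_n:=\min(h_n-q)$, so that $h_n-q\ge c_n$ and $h_n^\dagger-q\ge-c_n$. By
\cite{Mos71}, $(h_n^\dagger)$ Mosco-converges to $h^\dagger$. Evaluating the two
inequalities along recovery sequences shows that $(c_n)$ is bounded and that
$h-c\in\F^*$ for each of its cluster points $c$. By Fact \ref{BS} and Theorem
\ref{rigid}, $T_h=L(h-c)$ is maximal monotone and $c=\min(h-q)$. Hence $c_n\to c$, and
\cite[Theorem 2.2]{GL19} applied to $(h_n-c_n)$ gives $L(h-c)=\liminf T_{h_n}$.
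\end{proof}

\section{Autoconjugate functions and reflexivity}

An autoconjugate function $f$ belongs to $\F^*$ by the Fenchel--Young inequality.
It therefore satisfies \eqref{gap}, and $T_f=L(f)$. We now show that without
reflexivity this set can be empty.

\begin{theo}\label{empty}
Let $X$ be a nonreflexive Banach space. There is an autoconjugate $f\in\Gamma(Z)$
such that $f(z)>q(z)$ for every $z\in Z$.
\end{theo}

\begin{proof}
Call two pairs $(w,c),(w',c')\in Z\times\R$ \textit{compatible} if
$w\cdot w'\le c+c'$. We construct mutually compatible pairs such that the affine
functions $z\mapsto w\cdot z-c$ have a supremum larger than $q$ everywhere.

Take $(x_n)$ and $(x_n^*)$ from Fact \ref{James}. Let $Y$ be the closed linear span
of $(x_n)$, and put
$$
e_n:=(x_n,0),\qquad e_n':=(0,x_n^*),\qquad
Z_n:=\operatorname{span}\{e_j,e_j':j\le n\},
$$
with $Z_0:=\{0\}$. Fix a free ultrafilter $\U$ on the positive integers. The formula
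$\lambda(z):=\lim_\U e_n\cdot z$ defines a continuous linear functional on $Z$, with
$\lambda(e_n)=0$ and $\lambda(e_n')=1$. We have
\begin{equation}\label{exact}
e_n\cdot w=\lambda(w)\quad\mbox{and}\quad e_n'\cdot w=0
\qquad\mbox{for all } w\in Z_{n-1}.
\end{equation}
Since $(x_n^*)$ is bounded, $e_n'\cdot z\to0$ for every $z\in Y\times X^*$.

\ps
\textit{Step 1: the pairs.}
Consider all triples $(v,s,c)$ where $v$ is a finite rational combination of the
vectors $e_j,e_j'$, and $s>0$ and $c$ are rational. List them as
$(v_k,s_k,c_k)_{k\ge1}$, with repetitions if necessary, so that $v_k\in Z_{k-1}$. Put
$$
A_k(z):=v_k\cdot z-s_k\lambda(z)-c_k .
$$
Choose $t_k\ge(k+1)\bigl(1+\|v_k\|+|\lambda(v_k)|+s_k+|c_k|\bigr)$ so large that
\begin{equation}\label{tk}
v_k\cdot v_l-s_k\lambda(v_l)-s_l\lambda(v_k)-s_lt_k<c_k+c_l
\quad\mbox{for all } l\le k,
\end{equation}
and define
$$
w_{nk}:=v_k-s_ke_n+t_ke_n'\in Z_n\qquad(n\ge k).
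$$
There is a constant $K$ such that
\begin{equation}\label{dom}
\lambda(w_{nk})=\lambda(v_k)+t_k\ge t_k/2,\qquad 1+\|w_{nk}\|+|c_k|\le Kt_k .
\end{equation}
By induction on $n$, define a set $I$ of indices $(n,k)$ with $k\le n$ by the rule
$$
(n,k)\in I\iff A_k(w_{ml})\le c_l\ \mbox{ for all } (m,l)\in I \mbox{ with } m<n .
$$
Note that $(1,1)\in I$. For $i=(n,k)\in I$, we write $n_i,w_i,v_i,t_i,c_i$ for
$n,w_{nk},v_k,t_k,c_k$. We claim that
\begin{equation}\label{compat}
w_i\cdot w_j\le c_i+c_j\quad\mbox{for all } i,j\in I,
\mbox{ with strict inequality if } i=j.
\end{equation}
Indeed, if $m<n$, then \eqref{exact} gives
$w_{nk}\cdot w_{ml}-c_k=A_k(w_{ml})$, and the definition of $I$ applies.
If $m=n$, then
$$
w_{nk}\cdot w_{nl}=v_k\cdot v_l-s_k\lambda(v_l)-s_l\lambda(v_k)-s_lt_k-s_kt_l,
$$
which is smaller than $c_k+c_l$ by \eqref{tk}.

\ps
\textit{Step 2: for every $z\in Y\times X^*$ there is $k$ such that}
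\begin{equation}\label{claim}
A_k(z)>q(z)\qquad\mbox{and}\qquad A_k(w_i)\le c_i\ \mbox{ for all } i\in I.
\end{equation}
Suppose that this fails for some $z$. Fix $N\ge1$, put
$$
\pi(w,c):=\bigl((e_j\cdot w,\ e_j'\cdot w)_{j\le N},\ \lambda(w),\ c\bigr)
\in\R^{2N}\times\R^2,
$$
and let $C$ be the closed convex hull of
$\{\pi(w_i,c_i):i\in I\}+(\{0\}\times\R_+^2)$.

We first check that $\pi(z,q(z))\in C$. Otherwise, separation gives $v\in Z_N$,
$s\ge0$, $\gamma\ge0$ and $c\in\R$ with
$$
v\cdot w_i-s\lambda(w_i)-\gamma c_i\le c<v\cdot z-s\lambda(z)-\gamma q(z)
\quad\mbox{for all } i\in I.
$$
Increase $s$ by a small $\eta>0$. The right inequality persists, and by \eqref{dom}
the left one gains a margin $\eta t_i/2$. By \eqref{dom} again, both now survive all
small enough perturbations of $(v,s,\gamma,c)$, uniformly in $i$. We may thus take
all coefficients rational, with $s,\gamma>0$. Division by $\gamma$ then produces a
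triple satisfying \eqref{claim}, contrary to our assumption.

Consequently, for each $N$ there is a finitely supported probability $\mu^N$ on $I$
such that $z^N:=\sum_i\mu^N_iw_i$ satisfies
\begin{equation}\label{weak}
e_j\cdot z^N\to e_j\cdot z,\qquad e_j'\cdot z^N\to e_j'\cdot z
\qquad\mbox{for every } j,
\end{equation}
\begin{equation}\label{upper}
\limsup_N\lambda(z^N)\le\lambda(z),\qquad \limsup_N\sum_i\mu_i^Nc_i\le q(z).
\end{equation}
By \eqref{dom} and \eqref{upper}, the numbers $\tau_N:=\sum_i\mu_i^Nt_i$ are bounded.
The vectors $v^N:=\sum_i\mu_i^Nv_i$ lie in $\tau_N\operatorname{conv}\{v_k/t_k:k\ge1\}$,
and this convex hull is relatively compact because $v_k/t_k\to0$. Passing to a
subsequence, we may assume that $\tau_N\to\tau$, that $v^N\to\bar v$ in norm, and
that $\mu_i^N\to\mu_i$ for each $i\in I$.

For fixed $n$ we have
$$
e_n\cdot z^N=e_n\cdot v^N+\sum_{n_i\le n}\mu_i^Nt_i,
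$$
and the index set of this sum is finite. Let $N\to\infty$, and then take the limit
in $n$ along $\U$. This gives
$$
\lambda(z)=\lambda(\bar v)+\sum_i\mu_it_i .
$$
On the other hand, $\lambda(z^N)=\lambda(v^N)+\tau_N\to\lambda(\bar v)+\tau$. So
\eqref{upper} yields $\tau\le\sum_i\mu_it_i$. By Fatou's lemma equality holds, and by
Scheff\'e's lemma
$$
\sum_i|\mu_i^N-\mu_i|\,t_i\to0 .
$$
In view of \eqref{dom} and \eqref{upper}, it follows that $\sum_i\mu_i=1$, that
$z^N\to\bar z:=\sum_i\mu_iw_i$ in norm, and that $\sum_i\mu_ic_i\le q(z)$, all these
series being absolutely convergent.

By \eqref{weak}, $z-\bar z$ is orthogonal to every $e_j$ and $e_j'$. Hence
$(z-\bar z)\cdot\bar z=0$ and $z-\bar z\in Y\times Y^\perp$, so that $q(z)=q(\bar z)$.
But \eqref{compat} gives
$$
2q(\bar z)=\sum_{i,j}\mu_i\mu_j\,w_i\cdot w_j<2\sum_i\mu_ic_i\le2q(z).
$$
This contradiction proves \eqref{claim}.

\ps
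\textit{Step 3: the function.}
Let
$$
E_0:=\{(w_i+(0,y^*),\,c_i): i\in I,\ y^*\in Y^\perp\}.
$$
Any two elements of $E_0$, distinct or not, are compatible by \eqref{compat}. Moreover,
\begin{equation}\label{above}
\sup_{(w,c)\in E_0}(w\cdot z-c)>q(z)\quad\mbox{for all } z=(x,x^*)\in Z.
\end{equation}
Indeed, the supremum is $+\infty$ if $x\notin Y$. If $x\in Y$, take $k$ as in
\eqref{claim}. Then $(n,k)\in I$ for every $n\ge k$, and
$\lim_\U(w_{nk}\cdot z-c_k)=A_k(z)>q(z)$.

We conclude with a maximality argument of the kind used in \cite{Sva03}. By Zorn's
lemma, $E_0$ is contained in a set $E\subset Z\times\R$ that is maximal for the property
that any two of its elements, distinct or not, are compatible. Put
$$
f(z):=\sup_{(w,c)\in E}(w\cdot z-c).
$$
Then $f>q$ by \eqref{above}. Also $f(w)\le c$ for $(w,c)\in E$, so $f\in\Gamma(Z)$ and
$f^\dagger\ge f$. If $f(z)$ is finite, the pair $(z,f(z))$ is compatible with itself and
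with every element of $E$, hence belongs to $E$. Therefore $z\cdot w\le f(z)+f(w)$ for
all $z,w$, that is, $f^\dagger\le f$.
\end{proof}

\begin{cor}\label{reflexive}
For a Banach space $X$, the following are equivalent:
\ps
{\rm (a)} $X$ is reflexive;
\ps
{\rm (b)} $T_f$ is maximal monotone for every autoconjugate $f\in\Gamma(Z)$;
\ps
{\rm (c)} $T_f$ is nonempty for every autoconjugate $f\in\Gamma(Z)$;
\ps
{\rm (d)} every minimal element of the set of convex functions $g\ge q$ on $Z$ is equal
to $\varphi_T$ for some maximal monotone $T$.
\end{cor}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a) follow from
Corollary \ref{test} and Theorem \ref{empty}, and (a)$\Rightarrow$(d) is the main result
of \cite{MLS08}. Assume (d) and let $f$ be autoconjugate. The infimum of a chain of
convex majorants of $q$ is again one, so Zorn's lemma provides a minimal one $g\le f$.
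Write $g=\varphi_T$ and take $a\in T$. Then
$f(a)=f^\dagger(a)\le\varphi_T^\dagger(a)\le q(a)$, so $a\in T_f$. Thus (c) holds.
\end{proof}

\section{Representation through diagonals}

We turn to the second question. Its answer is simple if one more coordinate is
allowed. We identify $(X\times\R)\times(X\times\R)^*$ with $Z\times\R^2$.

\begin{theo}\label{stable}
Let $X$ be a Banach space. A nonempty operator $T\subset Z$ is representable if and only
if $T\times\{(0,0)\}$ is a diagonal over $X\times\R$.
\end{theo}

\begin{proof}
If $T\times\{(0,0)\}$ is a diagonal, it has a representative function $g$, and
$g(\cdot,0,0)$ represents $T$.

Conversely, let $T=L(f)$ with $f\in\F$. Write the points of $\R^2$ as $(t+u,t-u)$, so
that the duality product on $Z\times\R^2$ becomes $q(z)+t^2-u^2$. Define
$$
h(z,t,u):=\max\{\varphi_T(z),\,f(z)+t\}+2\,(t_+)^2,\qquad t_+:=\max\{t,0\}.
$$
This function is lsc and convex, and $h(a,0,0)=q(a)$ for $a\in T$. Since
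$h(w,t,u)\ge\varphi_T(w)\ge q(a)+a\cdot(w-a)$, we have $(a,0,0)\in T_h$.

Now let $(z,t,u)\in T_h$. Since $h$ does not depend on $u$, we get $u=0$. Since
$h-2(t_+)^2$ is nondecreasing in $t$, we get $2t\ge4t_+$, that is, $t=0$. So $f(z)$ and
$\varphi_T(z)$ are finite, and
$$
h(w,t',0)\ge h(z,0,0)+z\cdot(w-z)\quad\mbox{for all } w\in Z,\ t'\in\R .
$$
Taking $w=z$ and $t'\to-\infty$ gives $\varphi_T(z)\ge h(z,0,0)\ge f(z)$. Taking $t'=0$
and letting $w$ run through $T$ gives $\varphi_T(z)+h(z,0,0)\le2q(z)$. Hence
$f(z)\le q(z)$, and $z\in T$.
\end{proof}

To see what the extra coordinate removes, let $X$ be a Hilbert space, identified with
its dual. We use Minty's coordinates
$$
p=p(z):=\tfrac12(x+x^*),\qquad r=r(z):=\tfrac12(x-x^*),
$$
in which $q=\|p\|^2-\|r\|^2$. A monotone $T$ is then the graph of a nonexpansive map
$p\mapsto r$ defined on
$$
M(T):=p(T)=\tfrac12\operatorname{ran}(I+T).
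$$
An \textit{extension} of $T$ will mean a nonexpansive map $R:X\to X$ whose graph contains
$T$. For a differentiable $\kappa:X\to\R$, let $\Crit\kappa:=\{p:\nabla\kappa(p)=0\}$.

\begin{lem}\label{build}
Let $X$ be a Hilbert space, let $R$ be an extension of $T$, and put $z_p:=(p,Rp)$. Let
$\kappa:X\to\R$ be differentiable, with $\Crit\kappa=M(T)$ and
\begin{equation}\label{breg}
\kappa(p')-\kappa(p)-\langle\nabla\kappa(p),p'-p\rangle\ge-q(z_{p'}-z_p)
\quad\mbox{for all } p,p'\in X.
\end{equation}
Then $T$ is a diagonal.
\end{lem}

\begin{proof}
Define $h$ by
$$
\hat h(z):=\sup_{p\in X}\bigl\{\kappa(p)+\langle\nabla\kappa(p),p(z)-p\rangle-q(z-z_p)\bigr\}.
$$
Then $h$ is a supremum of continuous affine functions, and $\hat h(z_p)=\kappa(p)$ by
\eqref{breg}. So $h\in\Gamma(Z)$. If $\nabla\kappa(p)=0$, then \eqref{diag} holds at $z_p$.
Thus $T\subset T_h$.

Conversely, let $z=(p,r)\in T_h$. The definition of $h$ gives
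$\hat h(z)\ge\kappa(p)+\|r-Rp\|^2$, while \eqref{diag} with $w=z_p$ gives
$\kappa(p)\ge\hat h(z)+\|r-Rp\|^2$. Hence $z=z_p$. Now \eqref{diag} with $w=z_{p'}$ gives
$\kappa(p')\ge\kappa(p)-\|p'-p\|^2$ for all $p'$. So $\nabla\kappa(p)=0$, and $z\in T$.
\end{proof}

\begin{prop}\label{flat}
Let $X=\R^n$ and let $T$ be nonempty, bounded and representable. Assume that
$M:=M(T)=\Crit\kappa$, where $\nabla\kappa$ is locally Lipschitz and $\kappa(M)$ has empty
interior. Then $T$ is a diagonal.
\end{prop}

\begin{proof}
Write $T=L(f)$. The sets $T$ and $M$ are compact. For $\delta>0$, let
$K_\delta:=\{p:\dist(p,M)\ge\delta\}$.

\ps
\textit{Step 1: there are an extension $R$ of $T$ and numbers $\theta_\delta\in[0,1)$ with}
\begin{equation}\label{strict}
\|Rp'-Rp\|\le\theta_\delta\|p'-p\|\quad\mbox{whenever the segment $[p,p']$ meets $K_\delta$.}
\end{equation}
Fix $p_0\notin M$. As in the usual proof of Kirszbraun's theorem, let $r_0$ minimize
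$$
r\mapsto\max_{a\in T}\bigl(\|r-r(a)\|^2-\|p_0-p(a)\|^2\bigr),
$$
and put $z_0:=(p_0,r_0)$. By optimality, there is a convex combination
$\bar z=\sum_i\alpha_ia_i$ of points attaining the maximum such that $r(\bar z)=r_0$. Then
\begin{align*}
\min_{a\in T}q(a-z_0)=\sum_i\alpha_iq(a_i-z_0)
&=\sum_i\alpha_iq(a_i)-q(\bar z)+q(\bar z-z_0)\\
&\ge\hat f(\bar z)+\|p(\bar z)-p_0\|^2>0,
\end{align*}
because the last two terms cannot both vanish when $p_0\notin M$. So
$T\cup(B(p_0,2\rho)\times\{r_0\})$ is monotone for some $\rho>0$.

Let $B_0$ be a closed ball centered at $0$ and containing $r(T)$, and let $d$ be its
diameter. Kirszbraun's theorem, followed by projection onto $B_0$, gives an extension
$R_0:X\to B_0$ of $T$ that is constant on $B(p_0,2\rho)$. For $p\in B(p_0,\rho)$ and every $p'$,
$$
\|R_0p'-R_0p\|\le\min\{(\|p'-p\|-\rho)_+,\,d\}\le\frac{d}{d+\rho}\,\|p'-p\|.
$$
Since $T$ is bounded, there is likewise an extension with values in $B_0$ that vanishes
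outside a large ball. It satisfies the same estimate, with $\rho=1$, for all large $\|p\|$.

Cover $X\setminus M$ by this exterior region and countably many of the balls
$B(p_0,\rho)$. Let $(R_j)_{j\ge1}$ be the corresponding extensions and let
$R:=\sum_j2^{-j}R_j$. Each $K_\delta$ is covered by finitely many of the regions, so
\eqref{strict} holds when $p\in K_\delta$. The general case follows by splitting the
segment at a point of $K_\delta$.

\ps
\textit{Step 2: flattening $\kappa$.}
Compose $\kappa$ with a smooth diffeomorphism of $X$ onto an open ball that is the
identity near $M$ and has bounded first and second derivatives. This changes neither
$\Crit\kappa$ nor $\kappa(M)$, so we may assume that $\nabla\kappa$ is bounded and Lipschitz.

Fix $p_0\notin M$, and a smooth $\chi$ with compact support in $X\setminus M$ and
$\chi(p_0)=1$. Since $\kappa(M)$ has empty interior, there is a small $\varepsilon>0$ such
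that $\kappa(p_0)+\varepsilon\notin\kappa(M)$ and
$\langle\nabla\kappa,\nabla\kappa+\varepsilon\nabla\chi\rangle>0$ off $M$. Choose a smooth
nondecreasing $\vartheta:\R\to\R$ whose derivative is positive at $\kappa(p_0)+\varepsilon$
and has compact support disjoint from the compact set $\kappa(M)$. The function
$\kappa_0:=\vartheta\circ(\kappa+\varepsilon\chi)$ is bounded. Its gradient is bounded,
Lipschitz, and zero near $M$. Moreover $\langle\nabla\kappa,\nabla\kappa_0\rangle\ge0$
everywhere, with strict inequality near $p_0$.

Choose countably many such functions $(\kappa_j)_{j\ge1}$ so that the strict inequality
holds for at least one of them at each point of $X\setminus M$. Let $\nabla\kappa_j$ vanish
off $K_{\delta_j}$. After multiplication by positive constants, we may assume that
$$
\sup|\kappa_j|+\sup\|\nabla\kappa_j\|+\operatorname{Lip}(\nabla\kappa_j)
\le2^{-j}(1-\theta_{\delta_j}^2).
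$$
Then $\tilde\kappa:=\sum_j\kappa_j$ is differentiable and $\Crit\tilde\kappa=M$. For
$\kappa_j$, the left side of \eqref{breg} is zero if $[p,p']$ misses $K_{\delta_j}$.
Otherwise, by \eqref{strict}, it is at least
$$
-2^{-j}(1-\theta_{\delta_j}^2)\|p'-p\|^2\ge-2^{-j}q(z_{p'}-z_p).
$$
Summing over $j$ shows that $\tilde\kappa$ satisfies \eqref{breg}, and Lemma \ref{build} applies.
\end{proof}

\begin{theo}\label{critical}
Let $X$ be a Hilbert space and let $T\subset Z$ be nonempty.
\ps
{\rm (1)} If $T$ is a diagonal, then $T$ is representable and $M(T)=\Crit\kappa$ for some
$\kappa:X\to\R$ with Lipschitz gradient.
\ps
{\rm (2)} The converse holds if $T$ is strongly monotone and Lipschitz on its domain.
In this case representability need not be assumed.
\ps
{\rm (3)} The converse also holds if $X=\R^n$, the graph $T$ is bounded, and either
$n\le2$ or $T$ is semialgebraic.
\end{theo}

\begin{proof}
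(1) Let $T=T_h$. Representability was noted in the introduction. The function
$G(p,r):=h(p,r)+\|p\|^2+\|r\|^2$ is strongly convex, so its conjugate $G^*$ for the
standard inner product of $X\times X$ has a Lipschitz gradient. Put
$$
\kappa(y):=2\|y\|^2-G^*(4y,0).
$$
Then $\nabla\kappa(y)=4(y-p)$, where $(p,r)$ is the unique point with
$(4y,0)\in\partial G(p,r)$. So $y$ is critical if and only if
$(2y,-2r)\in\partial h(y,r)$ for some $r$. Since $(2y,-2r)=\nabla q(y,r)$, this means
that $y\in M(T)$.

\ps
(2) Here $T$ is the graph of a $\theta$-Lipschitz map $p\mapsto r$ with $\theta<1$. By
Kirszbraun's theorem it has a $\theta$-Lipschitz extension, for which
$q(z_{p'}-z_p)\ge(1-\theta^2)\|p'-p\|^2$. Lemma \ref{build} applies to
$\varepsilon\kappa$ for small $\varepsilon>0$.

\ps
(3) By Proposition \ref{flat}, it suffices to check that $\kappa(M(T))$ has empty
interior. For $n\le2$ this is Sard's theorem, in the form proved by Bates \cite{Bat93}
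for functions of class $C^{n-1,1}$ on $\R^n$. If $T$ is semialgebraic, then $M(T)$ is a
finite union of connected smooth manifolds \cite{BCR98}, and $\kappa$ is constant on
each of them.
\end{proof}

\begin{cor}\label{dimone}
Let $X$ be a Banach space. Every nonempty representable operator on $X$ is a diagonal if
and only if $\dim X\le1$.
\end{cor}

\begin{proof}
The case $X=\{0\}$ is trivial. Let $X=\R$ and $T=L(f)\ne\emptyset$. The set $M:=M(T)$
is closed. Let $R$ be the extension that is affine on the bounded components of
$\R\setminus M$ and constant on the unbounded ones. If $a,b\in T$ and $q(a-b)=0$, then
$q$ is affine on $[a,b]$, so $[a,b]\subset T$. Hence $\omega:=1-|R'|$ is a positive
constant on each component of $\R\setminus M$. Define $\kappa$ by $\kappa'=0$ on $M$ and
$\kappa'=\omega\dist(\cdot,M)$ elsewhere. Then $\Crit\kappa=M$, $\kappa'$ is Lipschitz,
and $|\kappa''|\le\omega$ almost everywhere. Since
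$$
q(z_{p'}-z_p)\ge|p'-p|\bigl(|p'-p|-|Rp'-Rp|\bigr)\ge|p'-p|\int_{[p,p']}\omega,
$$
inequality \eqref{breg} holds, and $T$ is a diagonal.

If $\dim X\ge2$, write $X=\R^2\times Y$, let $C:=\{(u,u):u\in\R^2,\ \|u\|=1\}$, and put
$$
T:=C\times(\{0\}\times Y^*).
$$
This operator is represented by the function equal to $1$ on its convex hull and to
$+\infty$ elsewhere. Suppose that $T=T_h$, and fix $a\in C$. By \eqref{lip}, $h$ is
constant on $\{a\}\times\{0\}\times Y^*$. Being lsc and convex, $h$ is therefore
independent of the variable $y^*$. By \eqref{diag} at the points $(a,0,y^*)$, it is
$+\infty$ whenever $y\ne0$. It follows that $C=T_{h_0}$ with $h_0:=h(\cdot,0,0)$. By
Theorem \ref{critical}\,(1), the unit circle is then the critical set of a $C^1$
function on the plane. This is impossible: such a function is constant on the circle, so
it has an extremum in the open disc.
\end{proof}

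\noindent\textit{Example.}
Take $Y=\R$ in the last proof. Then $T$ is semialgebraic and representable, and $M(T)$ is
the cylinder $\Crit\bigl(e^{y}(\|u\|^2-1)^2\bigr)$. Yet $T$ is not a diagonal. So boundedness
cannot be dropped from Theorem \ref{critical}\,(3).

\section{Recognition of diagonals}

We finally show that the obstruction cannot be tested effectively, even for restrictions
of the identity. The argument is in the spirit of the work of Norton, Grayson and Pugh on
critical sets \cite{NP91,GP93}. Let $B$ be the open unit ball of $\R^n$ and $S$ its boundary.

\begin{theo}\label{contract}
Let $n\ge6$ and let $P\subset B$ be a nonempty compact connected polyhedron of dimension at
most $n-3$. The operator $T:=\{(x,x):x\in P\cup S\}$ is representable. It is a diagonal if
and only if $P$ is contractible.
\end{theo}

\begin{proof}
Choose a smooth $g_0\ge0$ with bounded Hessian and zero set $P\cup S$. For small
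$\varepsilon>0$, the function equal to $\|x\|^2+\varepsilon g_0(x)$ at $(x,x)$, and to
$+\infty$ off the graph of the identity, is convex and represents $T$. By Theorem
\ref{critical}\,(1) and (2), $T$ is a diagonal if and only if $P\cup S=\Crit\kappa$ for some
$\kappa$ with Lipschitz gradient.

\ps
Suppose that such a $\kappa$ exists. It takes constant values $\alpha$ on $P$ and $\beta$ on
$S$, and it has no local extremum in $B\setminus P$. After a change of sign, we thus have
$\alpha<\kappa<\beta$ on $B\setminus P$. For $\alpha<c<c'<\beta$, the set
$B\cap\{c\le\kappa\le c'\}$ is compact and contains no critical point. So the flow of
$-\nabla\kappa/\|\nabla\kappa\|^2$ retracts $B$ onto $B\cap\{\kappa\le c\}$. These compact sets
decrease to $P$ as $c\downarrow\alpha$, and $P$ is a retract of one of its neighborhoods.
Hence $P$ is a retract of $B$, and is contractible.

\ps
Conversely, let $P$ be contractible. Describe each simplex $\sigma$ of $P$ by finitely many
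affine inequalities $\ell_{\sigma j}\le0$, and put
$$
g:=\prod_\sigma\sum_j\bigl((\ell_{\sigma j})_+\bigr)^3 .
$$
This is a nonnegative coercive $C^2$ function with zero set $P$. It is semialgebraic, so it has
finitely many critical values. Let $B'\subset B$ be a closed concentric ball with $P$ in its
interior. For small $c>0$, the set $W:=\{g\le c\}$ is a compact manifold with boundary in the
interior of $B'$, and $W\cap\Crit g=P$.

The gradient flow deforms $W$ into arbitrarily small neighborhoods of $P$, in particular into
a regular neighborhood contained in $W$. Hence $W$ is contractible. The same flow identifies
$W\setminus P$ with $\partial W\times(0,c]$. Since $P$ has codimension at least $3$, general
position shows that $W\setminus P$ and $B'\setminus P$ are simply connected. Therefore so are
$\partial W$ and $V:=B'\setminus\operatorname{int}W$. By excision,
$H_*(V,\partial W)=H_*(B',W)=0$. The $h$-cobordism theorem \cite[Theorem 9.1]{Mil65} states that
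a compact simply connected cobordism of dimension at least $6$, with simply connected ends and
vanishing relative homology, is a product. Applied to $V$, with a compatible smooth structure,
it gives a $C^2$ function on $V$ with no critical point, equal to $c$ on $\partial W$ and to
$c+1$ on $\partial B'$.

Extend this function by $g$ on $W$. Extend it continuously outside $B'$ by $\psi(\|x\|)$, where
$\psi$ is smooth, $\psi'(1)=0$, $\psi'>0$ elsewhere, and $\psi$ is affine near infinity. Along
$\partial W$ and $\partial B'$, the two one-sided gradients are positive multiples of the same
normal vector. Mollifying near these two hypersurfaces therefore creates no critical point. We
obtain a $C^2$ function with bounded Hessian and critical set $P\cup S$.
\end{proof}

\begin{cor}\label{undec}
Let $n\ge11$. No algorithm decides whether a compact representable operator on $\R^n$, given as
a semialgebraic set with rational coefficients, is a diagonal.
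\end{cor}

\begin{proof}
By a theorem of Novikov, no algorithm decides whether a finite connected simplicial complex of
dimension at most $5$ is contractible; see the appendix of \cite{Tan16}. Such a complex is
realized as a polyhedron $P\subset B$ by placing its vertices at distinct rational points of the
curve $(t,t^2,\dots,t^n)$ near the origin. Theorem \ref{contract} applies to this $P$.
\end{proof}

\end{document}
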